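\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\vb{{\bm{b}}}
\def\ve{{\bm{e}}}
\def\vh{{\bm{h}}}
\def\vu{{\bm{u}}}
\def\vv{{\bm{v}}}
\def\vx{{\bm{x}}}
\def\vz{{\bm{z}}}
\def\vzero{{\bm{0}}}
\def\mA{{\bm{A}}}
\def\mC{{\bm{C}}}
\def\mD{{\bm{D}}}
\def\mG{{\bm{G}}}
\def\mH{{\bm{H}}}
\def\mI{{\bm{I}}}
\def\mP{{\bm{P}}}
\def\mR{{\bm{R}}}
\def\mU{{\bm{U}}}
\def\mV{{\bm{V}}}
\def\mW{{\bm{W}}}
\def\mZ{{\bm{Z}}}
\def\gM{{\mathcal{M}}}
\def\sR{{\mathbb{R}}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Smoothness Control for Graph Convolutional Network Features}
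\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Baker, Hauck, and Wang [arXiv:2410.14604] determine how smooth the output of ReLU or leaky ReLU can be made by shifting the input along the top eigenvector of a graph convolution. For ReLU, they show that the normalized smoothness of a nonzero output is monotone in the shift, and they find its exact range. Their proof sorts the nodes and differentiates a quotient between consecutive breakpoints. In this paper, we give a proof that needs neither step. Among nonnegative unit vectors, the normalized ReLU output has the largest inner product with the input. Writing this inequality for two shifts and adding gives monotonicity, and the range follows from the two ends. We also give brief proofs of the range for leaky ReLU and of the sphere relating the input and output of both activation functions. The arguments are self-contained and extend to disconnected graphs.
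\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider an undirected graph $G=(V,E)$ on the nodes $1,\ldots,n$, with adjacency matrix $\mA$. Write $d_i=1+\sum_jA_{ij}$ for the augmented degrees, and set
\[
\tilde{\mD}\coloneqq\operatorname{diag}(d_1,\ldots,d_n),\qquad
\mG\coloneqq\tilde{\mD}^{-\frac12}(\mI+\mA)\tilde{\mD}^{-\frac12}.
\]
A graph convolutional network (GCN) \cite{kipf} updates a $d\times n$ matrix of node features by the rule
\[
\mH^l=\sigma(\mW^l\mH^{l-1}\mG),
\]
with weights $\mW^l$ and an entrywise activation function $\sigma$. Features count as smooth when they are close to $\gM$, the eigenspace of $\mG$ for the eigenvalue $1$.

Under a bound on the weights, Oono and Suzuki \cite{oono} prove that the features of a ReLU network approach $\gM$ as the depth grows. Cai and Wang \cite{cai} obtain a parallel result for the Dirichlet energy that also covers leaky ReLU, and they ask what happens when smoothness is measured relative to the size of the features.

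Wang, Baker, Hauck, and Wang \cite{wang} study this question for the activation step. They first locate the non-smooth part of the output on an explicit sphere \cite[Propositions 3.2 and 3.3]{wang}. They then find every value of the normalized smoothness that can be reached by shifting the input within $\gM$ \cite[Propositions 4.3 and 4.4]{wang}. This range theorem is the basis of their learnable smoothness control term. Its difficult case is ReLU. There the proof sorts the rescaled features, groups the ties, and computes the smoothness on each resulting interval of shifts. It then differentiates each formula, determines the sign of the derivative by the Cauchy--Schwarz inequality, and treats the unbounded interval by a separate proposition.

\subsection{Our Contribution}

We prove all four of these propositions at full strength, using no result of \cite{wang}.

\begin{itemize}
\item Our main contribution is a different proof of the ReLU range theorem. Let $\ve$ be the positive unit vector in $\gM$ for a connected graph, and let $\vu_\alpha$ be the normalized output for the input $\vz-\alpha\ve$. Its smoothness is $\langle\vu_\alpha,\ve\rangle$, and
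\[
(\beta-\alpha)\langle\vu_\alpha-\vu_\beta,\ve\rangle
=\langle\vu_\alpha-\vu_\beta,\vz-\alpha\ve\rangle
+\langle\vu_\beta-\vu_\alpha,\vz-\beta\ve\rangle .
\]
Both terms on the right are nonnegative, because each normalized output is the nonnegative unit vector best aligned with its own input. This compares any two shifts directly, however many nodes switch off between them. See Theorem~\ref{thm:relu}.

\item We condense the proofs of the other three propositions, keeping the underlying ideas of \cite{wang}. A single computation gives the sphere for both activation functions and replaces five lemmas. The range for leaky ReLU then takes a few lines. See Propositions~\ref{prop:sphere} and \ref{prop:leaky}.

\item We work out the extension to disconnected graphs that is mentioned in \cite{wang}, and we state exactly when the output can be made less smooth than the input. See Section~\ref{sec:consequences}.
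\end{itemize}

\subsection{Additional Related Works}

On a regular graph, the normalized smoothness of the ReLU output is a constant multiple of the $\ell_1/\ell_2$ ratio of a thresholded vector. The monotonicity of this ratio is known in sparse coding. Thom and Palm \cite[Lemma 9]{thompalm} and Thom, Rapp, and Palm \cite{thom} show that it strictly decreases and then becomes constant, again by differentiating between breakpoints. Monotonicity is also stated by Gloaguen, Guillemot, and Tenenhaus \cite{gloaguen}. Liu, Wang, and Song \cite{liu} review this literature and analyze the level sets of the ratio through a piecewise quadratic function.

The two ingredients of our proof are standard. The extremal property of the normalized positive part is a special case of projection onto the intersection of a cone and a sphere; see Bauschke, Bui, and Wang \cite{bauschke}. Related extremal descriptions of normalized thresholding appear in \cite{witten,thom}. Adding two optimality inequalities is the usual way to prove that a penalty term is monotone in its coefficient; see, e.g., \cite{fiacco} and \cite[proof of Proposition 5]{rencker}. What we add is the observation that together they replace the piecewise analysis.

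\subsection{Notation and Organization}

\noindent{\bf Notation.}
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the Euclidean inner product and norm, and a subscript $F$ marks their Frobenius versions. A vector or matrix is nonnegative if all its entries are. For $0\le a<1$, put $\sigma_a(x)=\max\{x,ax\}$. Thus $\sigma=\sigma_0$ is ReLU, and $\sigma_a$ is leaky ReLU when $a>0$.

\medskip
\noindent{\bf Organization.}
Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:geometry} states the sphere relation, and Section~\ref{sec:control} states the range theorems and their consequences. The two appendices contain the complete proofs.

\section{Preliminaries and Existing Results}\label{sec:prelim}

Let $V_1,\ldots,V_m$ be the connected components of $G$. For $\vz\in\sR^n$ and $\vx=\tilde{\mD}^{-\frac12}\vz$, expanding the quadratic form gives
\[
\vz^\top(\mI-\mG)\vz=\sum_{\{i,j\}\in E}(x_i-x_j)^2 .
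\]
So $\mI-\mG$ is positive semidefinite, and its kernel $\gM$ consists of the vectors $\vz$ for which $\vx$ is constant on every component. This gives the only fact about the graph that we need.

\begin{proposition}[\cite{oono}]\label{prop:basis}
The space $\gM$ has an orthonormal basis $\ve_1,\ldots,\ve_m$, where the $i^{th}$ entry of $\ve_k$ is $(d_i/\sum_{j\in V_k}d_j)^{1/2}$ for $i\in V_k$ and is zero otherwise.
\end{proposition}

In particular, the orthogonal projector $\mP=\sum_k\ve_k\ve_k^\top$ onto $\gM$ has nonnegative entries. For $\mH\in\sR^{d\times n}$, write $\mH_\gM=\mH\mP$ and $\mH_{\gM^\perp}=\mH-\mH_\gM$. Likewise, write $\vz_\gM=\mP\vz$ and $\vz_{\gM^\perp}=\vz-\vz_\gM$ for a vector.

\begin{definition}[\cite{oono,wang}]
The \emph{distance to $\gM$} is $\|\mH\|_{\gM^\perp}\coloneqq\|\mH_{\gM^\perp}\|_F$, and similarly for vectors. The \emph{normalized smoothness} of one feature dimension $\vz\in\sR^n$ is
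\[
s(\vz)\coloneqq\|\vz_\gM\|/\|\vz\|\quad\text{for }\vz\ne\vzero,\qquad s(\vzero)\coloneqq1 .
\]
\end{definition}

The function $s$ takes values in $[0,1]$ and equals $1$ exactly on $\gM$. It is unchanged by nonzero scaling and is continuous away from $\vzero$.

\section{Effects of Activation Functions: One Sphere for Both}\label{sec:geometry}

The following statement is \cite[Proposition 3.2]{wang} when $a=0$ and \cite[Proposition 3.3]{wang} when $a>0$. The graph need not be connected.

\begin{proposition}[ReLU and leaky ReLU]\label{prop:sphere}
Let $0\le a<1$, $\mZ\in\sR^{d\times n}$, and $\mH=\sigma_a(\mZ)$. Then $\mH_{\gM^\perp}$ belongs to the sphere with center $\frac{1+a}{2}\mZ_{\gM^\perp}$ and radius
\[
r_a=\Big(\big\|\tfrac{1-a}{2}\mZ_{\gM^\perp}\big\|_F^2
-\langle\mH_\gM-\mZ_\gM,\mH_\gM-a\mZ_\gM\rangle_F\Big)^{1/2}.
\]
Moreover, $r_a\le\|\frac{1-a}{2}\mZ_{\gM^\perp}\|_F$, and
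\begin{equation}\label{eq:bounds}
a\|\mZ\|_{\gM^\perp}\le\|\mH\|_{\gM^\perp}\le\|\mZ\|_{\gM^\perp}.
\end{equation}
\end{proposition}

The bounds in \eqref{eq:bounds} do not involve $\mZ_\gM$. We next describe the effect of this component on the normalized smoothness.

\section{How a Shift in the Eigenspace Controls the Smoothness}\label{sec:control}

As in \cite{wang}, we take $G$ to be connected; Corollary~\ref{cor:components} removes this assumption. Write $\ve=\ve_1$. Its entries are $e_i=\sqrt{d_i}/c>0$, where $c=(\sum_jd_j)^{1/2}$. Fix $\vz\in\sR^n$ with $\vz_{\gM^\perp}\ne\vzero$, and set
\[
\vz(\alpha)\coloneqq\vz-\alpha\ve,\qquad \vx\coloneqq\tilde{\mD}^{-\frac12}\vz .
\]
In coordinates,
\begin{equation}\label{eq:coordinates}
z_i(\alpha)=(cx_i-\alpha)e_i .
\end{equation}
The numbers $cx_i$ are not all equal. Denote their two largest distinct values by $\alpha_1>\alpha_2$, and put
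\begin{equation}\label{eq:sstar}
S\coloneqq\{i:x_i=\max\vx\},\qquad
s_*\coloneqq\sqrt{\frac{\sum_{i\in S}d_i}{\sum_{j=1}^nd_j}} .
\end{equation}

\subsection{ReLU}

The main result is \cite[Proposition 4.3]{wang}. We include the strict monotonicity that is obtained in the course of the proof there.

\begin{theorem}[ReLU]\label{thm:relu}
Assume $\vz_{\gM^\perp}\ne\vzero$, and let $\vh(\alpha)=\sigma(\vz(\alpha))$.
\begin{enumerate}
\item[(i)] The function $\alpha\mapsto s(\vh(\alpha))$ is nonincreasing for $\alpha<\alpha_1=c\max\vx$.
\item[(ii)] Its range over $\alpha\in\sR$ is $[s_*,1]$. In particular, its minimum is $s_*$ and its maximum is $1$.
\item[(iii)] It is strictly decreasing on $(-\infty,\alpha_2]$, equals $s_*$ on $[\alpha_2,\alpha_1)$, and equals $1$ on $[\alpha_1,\infty)$.
\end{enumerate}
\end{theorem}

\subsection{Leaky ReLU}

Leaky ReLU keeps negative entries, so its output can be orthogonal to $\ve$. This leads to \cite[Proposition 4.4]{wang}.

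\begin{proposition}[Leaky ReLU]\label{prop:leaky}
Assume $\vz_{\gM^\perp}\ne\vzero$ and $0<a<1$, and let $\vh(\alpha)=\sigma_a(\vz(\alpha))$. The range of $s(\vh(\alpha))$ over $\alpha\in\sR$ is $[0,1)$. In particular, its minimum is $0$, and its supremum $1$ is not attained.
\end{proposition}

\subsection{Implications of the Two Ranges}\label{sec:consequences}

We first compare the output with the unshifted input.

\begin{corollary}\label{cor:compare}
Assume $\vz_{\gM^\perp}\ne\vzero$ and $0\le a<1$, and let $\vh(\alpha)=\sigma_a(\vz(\alpha))$. Put $s_{\min}=s_*$ if $a=0$, and $s_{\min}=0$ otherwise. Then $\|\vh(\alpha)\|_{\gM^\perp}\le\|\vz\|_{\gM^\perp}$ for every $\alpha$, and $s(\vh(\alpha))>s(\vz)$ for some $\alpha$. A shift with $s(\vh(\alpha))=s(\vz)$ exists if and only if $s(\vz)\ge s_{\min}$. A shift with $s(\vh(\alpha))<s(\vz)$ exists if and only if $s(\vz)>s_{\min}$.
\end{corollary}

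This is a precise form of \cite[Corollary 4.5]{wang}, where the conditions on $s(\vz)$ are not stated. They are needed, as any nonzero $\vz\perp\ve$ shows.

On a disconnected graph, each component has its own shift.

\begin{corollary}\label{cor:components}
Let $G$ have $m\ge1$ components, and assume $\vz_{\gM^\perp}\ne\vzero$. Let $s_{*,k}$ be the number \eqref{eq:sstar} computed on the component $V_k$. Then
\[
\{s(\sigma_a(\vz-\vb)):\vb\in\gM\}=
\begin{cases}
[\min_ks_{*,k},\,1] & \text{if }a=0,\\
[0,1) & \text{if }0<a<1.
\end{cases}
\]
\end{corollary}

\section{Concluding Remarks}

We have reproved the sphere and range results of \cite{wang}. The main simplification comes from viewing the normalized ReLU output as the maximizer of $\langle\vv,\vz\rangle-\alpha s(\vv)$ over nonnegative unit vectors $\vv$. In this problem the shift $\alpha$ is a penalty on smoothness, and raising the penalty cannot make the maximizer smoother. The results concern a single activation step, and we make no claim about the empirical findings of \cite{wang}.

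\appendix

\section{Proofs in Section~\ref{sec:geometry}}

\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
Put $\mU=\mH-\mZ$ and $\mV=\mH-a\mZ$. Since $H_{ij}=\max\{Z_{ij},aZ_{ij}\}$, both matrices are nonnegative, and in each position at least one of them vanishes. Hence $\langle\mU,\mV\rangle_F=0$. Their projections $\mU_\gM=\mU\mP$ and $\mV_\gM=\mV\mP$ are also nonnegative.

Let $\mC=\frac{1+a}{2}\mZ_{\gM^\perp}$ and $\mR=\frac{1-a}{2}\mZ_{\gM^\perp}$. Then $\mU_{\gM^\perp}=\mH_{\gM^\perp}-\mC-\mR$ and $\mV_{\gM^\perp}=\mH_{\gM^\perp}-\mC+\mR$, so
\[
\|\mH_{\gM^\perp}-\mC\|_F^2-\|\mR\|_F^2
=\langle\mU_{\gM^\perp},\mV_{\gM^\perp}\rangle_F
=-\langle\mU_\gM,\mV_\gM\rangle_F\le0 .
\]
This is the equation of the sphere together with the bound $r_a\le\|\mR\|_F$. By the triangle inequality, $\|\mH_{\gM^\perp}\|_F$ lies between $\|\mC\|_F-\|\mR\|_F$ and $\|\mC\|_F+\|\mR\|_F$, which is \eqref{eq:bounds}.
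\end{proof}

\section{Proofs in Section~\ref{sec:control}}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
(i) For $\alpha<\alpha_1$, the vector $\vh(\alpha)$ is nonzero by \eqref{eq:coordinates}. Put $\vu_\alpha=\vh(\alpha)/\|\vh(\alpha)\|$. As $\vu_\alpha$ and $\ve$ are nonnegative, $s(\vh(\alpha))=\langle\vu_\alpha,\ve\rangle$. Every nonnegative unit vector $\vv$ satisfies
\begin{equation}\label{eq:best}
\langle\vv,\vz(\alpha)\rangle\le\langle\vv,\vh(\alpha)\rangle
\le\|\vh(\alpha)\|=\langle\vu_\alpha,\vz(\alpha)\rangle .
\end{equation}
The three steps use $t\le\sigma(t)$, the Cauchy--Schwarz inequality, and $\sigma(t)^2=t\sigma(t)$. For $\alpha<\beta<\alpha_1$, we have $(\beta-\alpha)\ve=\vz(\alpha)-\vz(\beta)$. Applying \eqref{eq:best} at $\alpha$ and at $\beta$ therefore gives
\begin{equation}\label{eq:exchange}
(\beta-\alpha)\langle\vu_\alpha-\vu_\beta,\ve\rangle
=\langle\vu_\alpha-\vu_\beta,\vz(\alpha)\rangle
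+\langle\vu_\beta-\vu_\alpha,\vz(\beta)\rangle\ge0 .
\end{equation}
Thus $s(\vh(\alpha))\ge s(\vh(\beta))$.

(ii) Let $\ve_S$ agree with $\ve$ on $S$ and vanish elsewhere. For $\alpha_2\le\alpha<\alpha_1$, equation \eqref{eq:coordinates} gives $\vh(\alpha)=(\alpha_1-\alpha)\ve_S$, whose smoothness is $\|\ve_S\|=s_*$. As $\alpha\to-\infty$, we have $\vh(\alpha)/|\alpha|\to\ve$, so $s(\vh(\alpha))\to1$. By (i) and continuity, the values taken on $(-\infty,\alpha_1)$ are at least $s_*$ and include all of $[s_*,1)$. For $\alpha\ge\alpha_1$, the output is $\vzero$ and the value is $1$.

(iii) Only strictness remains. The Cauchy--Schwarz step in \eqref{eq:best} is strict unless $\vv=\vu_\alpha$, so \eqref{eq:exchange} is strict unless $\vu_\alpha=\vu_\beta$. Choose nodes $i,j$ with $cx_i=\alpha_1$ and $cx_j=\alpha_2$. For $\alpha\le\alpha_2$, the ratio of the $j^{th}$ entry of $\vu_\alpha$ to its $i^{th}$ entry is
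\[
\frac{e_j}{e_i}\Big(1-\frac{\alpha_1-\alpha_2}{\alpha_1-\alpha}\Big).
\]
This ratio determines $\alpha$. Hence $\vu_\alpha\ne\vu_\beta$ whenever $\alpha<\beta\le\alpha_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leaky}]
By \eqref{eq:bounds}, $\|\vh(\alpha)\|_{\gM^\perp}\ge a\|\vz\|_{\gM^\perp}>0$. So $s(\vh(\alpha))$ is continuous in $\alpha$ and always less than $1$. The vector $\vh(\alpha)/|\alpha|$ tends to $\ve$ as $\alpha\to-\infty$ and to $-a\ve$ as $\alpha\to+\infty$. Consequently $s(\vh(\alpha))$ tends to $1$ at both ends, while $\langle\vh(\alpha),\ve\rangle$ changes sign. At a zero of this inner product, $s(\vh(\alpha))=0$. The intermediate value theorem gives the range $[0,1)$.
\end{proof}

\begin{remark}
ELU and SELU are also discussed in \cite{wang}. They have the form $f(t)=\kappa t$ for $t\ge0$ and $f(t)=\gamma(\exp(t)-1)$ for $t<0$, with $\kappa,\gamma>0$. Since $f$ is continuous and preserves signs, $f(\vz(\alpha))$ never vanishes, and its inner product with $\ve$ has a zero. Also $f(\vz(\alpha))/|\alpha|\to\kappa\ve$ as $\alpha\to-\infty$. So every smoothness in $[0,1)$ is again attained. Here, however, the value $1$ can occur as well. On a connected graph that is not regular, take $z_i=\log(1-e_i)$. Then $\vz\notin\gM$, because $\log(1-t)/t$ is strictly decreasing on $(0,1)$, but $f(\vz)=-\gamma\ve\in\gM$.
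\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
The distance bound is \eqref{eq:bounds}, since $\vz(\alpha)_{\gM^\perp}=\vz_{\gM^\perp}$. The other claims follow by comparing $s(\vz)\in[0,1)$ with the ranges in Theorem~\ref{thm:relu} and Proposition~\ref{prop:leaky}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:components}]
Write $\vb=\sum_kb_k\ve_k$ and $\vh=\sigma_a(\vz-\vb)$. The restriction $\vh^{(k)}$ of $\vh$ to $V_k$ depends only on $b_k$. With its smoothness computed on $V_k$, we have
\[
s(\vh)^2=\sum_{k=1}^m\frac{\|\vh^{(k)}\|^2}{\|\vh\|^2}\,s(\vh^{(k)})^2
\qquad\text{for }\vh\ne\vzero .
\]

Let $a=0$. If $\vx$ is not constant on $V_k$, then $s(\vh^{(k)})\ge s_{*,k}$ by Theorem~\ref{thm:relu}, and $s_{*,k}<1$. If it is constant there, then $s(\vh^{(k)})=s_{*,k}=1$. Hence $s(\vh)\ge\min_ks_{*,k}$. Now choose $k$ attaining this minimum, which is less than $1$ because $\vz\notin\gM$. Taking $b_j$ large for $j\ne k$ makes the output vanish outside $V_k$. By Theorem~\ref{thm:relu}, varying $b_k$ then gives all of $[s_{*,k},1]$.

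Let $a>0$. By \eqref{eq:bounds}, $s(\vh)$ is continuous in $\vb$ and less than $1$. Each $\langle\vh,\ve_k\rangle$ changes sign as $b_k$ varies, so we can make all of them zero and obtain $s(\vh)=0$. If instead every $b_k$ equals $\alpha$ and $\alpha\to-\infty$, then $\vh/|\alpha|\to\sum_k\ve_k$, so $s(\vh)\to1$. Since $\gM$ is connected, the range is $[0,1)$.
\end{proof}

\end{document}
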